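# Which labels are wrong? False discovery rate control from a lower bound on the label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Rava, Tong and James showed that a lower bound on the severity of label noise suffices to make a Neyman–Pearson classifier less conservative. We ask whether the same knowledge suffices to name the mislabeled training observations, with false discovery rate (FDR) at most $q$ and without any verified label. It does. The natural plug-in list can have FDR above $1/e$ however small $q$ is. Yet the same list, with no margin added to its threshold, has FDR at most $q$ once it is withheld with an explicit probability that decays geometrically in the evidence. This holds for every sample size and every classification method, even when the noise depends on the features and on the other labels. Under class-conditional noise and a local regularity condition, the procedure finds only $O(1)$ fewer wrong labels than the oracle threshold. With the ideal score, its probability of returning nothing has, for every distribution, the best exponential rate available to any valid procedure. Finally, order $q^{-2}$ wrong labels must be present before any can be reliably reported, and that many suffice when the classes are separated.

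## 1 Introduction

A database of diagnoses usually contains some wrong ones. For someone training a classifier, these records are a nuisance to be corrected for on average. For the owner of the database, they are patients who should be contacted or files that should be amended. The owner needs a list of records, together with an assurance that most of the list really is mislabeled.

Many methods produce such lists. *On the empirical side*, there are classification filters (Brodley and Friedl, 1999), confident learning (Northcutt et al., 2021), and recent proposals based on likelihood ratios (Chaudhry et al., 2026) and subsampling (Liu et al., 2026). *On the theoretical side*, Zheng et al. (2020) bounded the error of label correction under a margin condition and an accurate estimate of the regression function. Wang et al. (2023) used knockoffs to address the opposite error, namely wrong labels among observations declared clean. Conformal methods control the FDR in finite samples but need correctly labeled calibration data (Bates et al., 2023; Jin and Candès, 2023; Marandon et al., 2024). Yu et al. (2026) allowed noisy calibration labels and obtained asymptotic FDR control for selecting new, unlabeled observations. We know of no published method that controls the FDR of a list of wrong labels in finite samples from noisy labels alone.

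Our question comes from Yao et al. (2021). They assumed that an expert supplies lower bounds on the corruption levels, and used these bounds to lower the threshold of the Neyman–Pearson umbrella algorithm (Tong et al., 2018). In effect, their algorithm writes off a number of high-scoring observations labeled 0 as mislabeled, without vouching for any list of them. *Do the same lower bounds allow us to say which labels are wrong?*

The difficulty is that the usual ingredient of FDR control is missing. The procedures of Benjamini and Hochberg (1995) and Barber and Candès (2015) count false discoveries by means of a null distribution or null controls. Here the available controls are the high-scoring observations labeled 1, and these resemble the *true* discoveries. False discoveries can be counted only by subtraction. Yao et al. (2021) and Sesia et al. (2023) handle the analogous subtraction by adding a margin of order at least $n^{-1/2}$.

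We show that no margin is needed in our problem. First, the plug-in list controls the FDR in finite samples if it is occasionally withheld. This is true under the corruption model of Yao et al. (Theorem 3) and under feature-dependent, mutually dependent label errors (Theorem 1). Second, the guarantee costs only a bounded number of discoveries in regular cases (Theorem 2). Third, the sample size requirement of the procedure is optimal, both in its dependence on $q$ and in its exponential rate for each distribution (Theorems 4 and 5).

Section 2 gives the notation and the corruption models, Section 3 the algorithms, and Section 4 their properties. Section 5 evaluates the bounds numerically, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation and Corruption Model

Observation $i\in\{1,\dots,n\}$ has features $X_i\in\mathbb R^d$, an unobserved true label $Y_i\in\{0,1\}$ and an observed label $\tilde Y_i\in\{0,1\}$. Write $Z_i=\mathbb 1\{\tilde Y_i=0\}$. A *list* is a data-dependent, possibly randomized set $\mathcal R\subset\{i:Z_i=1\}$. Its false discovery rate and expected number of true discoveries are
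$$
\mathrm{FDR}=\mathbb E\,\frac{|\{i\in\mathcal R:Y_i=0\}|}{|\mathcal R|\vee1},\qquad \mathrm{TD}=\mathbb E\,|\{i\in\mathcal R:Y_i=1\}|.
$$
The target level $q\in(0,1)$ is fixed. Let $r_1>0$ and $r_0\ge0$ be known constants with $r_0+r_1<1$.

**Assumption 1** (bounded flip rates). Let $\mathcal F_i$ be generated by all features, all true labels, and all observed labels except $\tilde Y_i$. For each $i$,
$$
\mathbb P(\tilde Y_i=0\mid\mathcal F_i)\ge r_1\ \text{ if }Y_i=1,\qquad \mathbb P(\tilde Y_i=1\mid\mathcal F_i)\le r_0\ \text{ if }Y_i=0 .
$$

The essential part is the lower bound $r_1$. If labels are more often right than wrong, one may take $r_0=1/2$. Nothing is assumed about the features or the true labels. For power and optimality we use the following special case.

**Assumption 2** (class-conditional flips). The triplets $(X_i,Y_i,\tilde Y_i)$ are i.i.d., with $\mathbb P(\tilde Y=0\mid X,Y=1)=r_1$ and $\mathbb P(\tilde Y=1\mid X,Y=0)=r_0$.

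Under Assumption 2 we write
$$
\pi(x)=\mathbb P(\tilde Y=0\mid X=x),\qquad w(x)=\mathbb P(Y=0\mid X=x,\tilde Y=0).
$$
Thus $w$ is the local false discovery rate. The third model is that of Yao et al. (2021), with their sampling scheme. Let $P_y$ be the law of $X$ given $Y=y$.

**Assumption 3** (lower bounds on corruption levels). We observe independent i.i.d. samples, of fixed sizes $N_0\ge1$ and $N_1$, from the corrupted classes 0 and 1. In corrupted class $j$, the true label is 0 with probability $m_j$, and the features have law $P_Y$ given the true label. The feature law is therefore $\tilde P_j=m_jP_0+(1-m_j)P_1$. We have $m_0>m_1$, and we know constants $m_0^\#\ge m_0$ and $m_1^\#\le m_1$ in $[0,1]$.

Some lower bound on the noise is indispensable, for the identifiability reason studied by Blanchard et al. (2016). Every law of $(X,\tilde Y)$ could have come from noise-free labels, in which case every discovery is false. A procedure that must also be valid without noise therefore has $\mathbb P(\mathcal R\neq\emptyset)\le q$ for every distribution.

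The following constants are used throughout:
$$
u=\frac{1-r_1}{r_1},\quad v=\frac{r_0}{1-r_0},\quad \ell=(1-q)u+qv,\quad \theta=\frac1{1+\ell},\quad \rho=\frac{\ell}{u},\quad \kappa=\frac{1-r_0-r_1}{1-r_0}. \tag{1}
$$
They satisfy $v<\ell<u$ and $\kappa=r_1(u-v)$.

## 3 Methodology

### 3.1 The plug-in list

Rank the observations by decreasing score, where a high score suggests class 1. Among the first $k$, let $A_k$ be the number labeled 0 and $B_k=k-A_k$ the number labeled 1.

Under Assumption 2, for a fixed score, $(uA_k-B_k)/(u-v)$ is an unbiased estimate of the number of correct labels among those $A_k$. This is the usual noise correction (Natarajan et al., 2013). The estimated false discovery proportion is at most $q$ exactly when $B_k\ge\ell A_k$. It is tempting to find the last such $k$ and list the observations labeled 0 up to it.

**Example 1.** Let $r_0=0$ and $r_1=(1-q)/(k+1-q)$, so that $\ell=k$. Take $k$ true class 1 observations followed by one true class 0 observation, and flip labels independently at these rates. With probability $(1-r_1)^k\ge\{k/(k+1)\}^k>1/e$, nothing is flipped. The plug-in list then consists of the last observation, whose label is correct. Its FDR thus exceeds $1/e$ for every $q$, although the ranking is perfect.

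### 3.2 Algorithm 1: bounded flip rates

We keep the plug-in list, in a slightly more liberal form, and randomize whether it is released. In the rule below, $\ell>0$ and $\rho\in(0,1)$ are free parameters and $\theta=1/(1+\ell)$.

> **Release rule** with parameters $(\ell,\rho)$.
>
> *Input:* the indicators $z_1,\dots,z_N$ of the label 0, in order of decreasing score. Ties are broken at random.
>
> 1. For $k=0,\dots,N$, compute $W_k=\theta(k+1)-A_k=\theta(B_k+1-\ell A_k)$.
> 2. Set $K=\max\{k:W_k\ge0\}$ and $H=\max_kW_k$.
> 3. Form the plug-in list $\mathcal R_0=\{i\le K:z_i=1\}$.
> 4. Output $\mathcal R_0$ with probability $\psi(H)$, where $\psi(x)=1-\rho^{\lfloor x\rfloor+1}$. Otherwise output $\emptyset$.

Since $W_0=\theta$, the index $K$ exists and $H>0$. The height $H$ measures the evidence. Its integer part is the number of extra labels 0 that the most convincing initial segment could absorb and still pass. The list is withheld with probability at most $\rho^H$, and $H$ typically grows linearly with the sample size.

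It remains to train the score. Ordinary sample splitting would make the training observations ineligible for the list. We avoid this by the positive–unlabeled device of Elkan and Noto (2008), in the way that Marandon et al. (2024) use such classifiers for novelty detection.

> **Algorithm 1.** Choose $\tau\in[0,1)$.
>
> 1. Set aside each observation labeled 1 independently with probability $\tau$. Let $I_i=1$ if observation $i$ is set aside, and $I_i=0$ otherwise.
> 2. Compute scores by any method from $(X_i,I_i)_{i\le n}$ and, if desired, independent data or randomness. For instance, train a classifier to predict $I$ from $X$.
> 3. Apply the release rule to the pool $\{i:I_i=0\}$ with parameters $((1-\tau)\ell,\rho)$, where $\ell$ and $\rho$ are given by (1).

Every observation labeled 0 stays in the pool. With a pretrained score, take $\tau=0$.

### 3.3 Algorithm 2: lower bounds on the corruption levels

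Under Assumption 3, suppose that $q<m_0^\#<1$. As in Yao et al. (2021), the score is trained on a separate part of the data, which is not counted in $N_0$ and $N_1$. Put
$$
M_\#=\frac{1-m_0^\#}{m_0^\#-m_1^\#},\qquad L=1+\frac{m_0^\#-q}{m_0^\#M_\#}.
$$
**Algorithm 2** applies the release rule to the $N_0+N_1$ observations with parameters
$$
\Big(\frac{L(N_1+1)}{N_0},\ \frac{L(1-q)}{L-q}\Big).
$$

## 4 Theory

### 4.1 Rationale behind the release rule

For a binary vector $z$, let $z^i$ be $z$ with its $i$th entry set to 1. Define
$$
g_i(z)=\psi(H)\,\frac{z_i\mathbb 1\{i\le K\}}{A_K\vee1},
$$
the expected share of position $i$ in the output. The FDR is the expected total share of the true class 0 observations. Let $K'=\max\{k:W_k\ge1\}$, with $K'=0$ if there is no such $k$.

**Lemma 1.** *For every $z$ and all parameters $(\ell,\rho)$, the following hold.*

*(a) If $z_i=0$, then $i\le K(z^i)$ if and only if $i\le K'(z)$, and in that case $K(z^i)=K'(z)$.*

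*(b) With $H=H(z)$,*
$$
\sum_ig_i(z)\le\psi(H),\qquad \sum_{i:z_i=0}g_i(z^i)\ge\ell\,\psi(H-1).
$$

Part (a) is a relative of the leave-one-out property of step-up procedures (Ferreira and Zwinderman, 2006). Part (b) concerns the shares that the observations labeled 1 would receive if their labels were switched one at a time.

Under Assumption 1, the odds of the label 1 are at most $u$ for a true class 1 observation and at most $v$ for a true class 0 observation. The second inequality in (b) forces the average odds over the list to be nearly $\ell=(1-q)u+qv$ or more. This is possible only if most of the list is in class 1. The switch costs one unit of height, and $\psi$ is chosen to pay for it exactly:
$$
1-\psi(H)=\rho\{1-\psi(H-1)\}. \tag{2}
$$
Releasing an answer according to a randomized distance from instability is reminiscent of the propose-test-release method in differential privacy (Dwork and Lei, 2009).

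### 4.2 Theoretical properties of Algorithm 1

**Theorem 1.** *Under Assumption 1, Algorithm 1 has $\mathrm{FDR}\le q$ for every $n$, every $\tau$ and every scoring method. The bound holds conditionally on all features and true labels.*

The bound is attained. In Example 1 with $k=1$ and $\tau=0$, the FDR is $(2-q)^{-1}\{1-(1-q)^2\}=q$.

**Corollary 1** (no final coin toss). *Under Assumption 1, if the plug-in list is instead released exactly when $H\ge h$, for an integer $h\ge0$, then $\mathrm{FDR}\le q/(1-\rho^{h+1})$.*

**Corollary 2** (correcting labels with many classes). *Let the labels take values in any finite set. Suppose that $\mathbb P(\tilde Y_i\neq Y_i\mid\mathcal F_i)\ge r_1$, and that $\mathbb P(\tilde Y_i=y\mid\mathcal F_i)\le r_0$ for each $y\ne Y_i$. Let predictions $\hat Y_i$ and a ranking be computed from the features and independent data. Apply the release rule, with the constants (1), to $Z_i=\mathbb 1\{\tilde Y_i\ne\hat Y_i\}$, and replace each listed label by $\hat Y_i$. Then the expected proportion of replacements that are incorrect is at most $q$.*

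We turn to power. The benchmark is the oracle that knows the distribution and controls the marginal FDR (Sun and Cai, 2007). Per observation, it finds
$$
\Pi^*=\sup\big\{\mathbb E[\phi(X)ZY]:\ 0\le\phi\le1,\ \mathbb E[\phi(X)Z(1-Y)]\le q\,\mathbb E[\phi(X)Z]\big\}
$$
wrong labels.

There is also an oracle for a fixed score $T$ with continuous distribution function $F$. Let $S=1-F(T(X))$, write $\pi(s)=\mathbb P(\tilde Y=0\mid S=s)$, and put
$$
\omega(s)=\int_0^s\{\theta-\pi(t)\}\,dt,\qquad s^*=\max\{s\in[0,1]:\omega(s)\ge0\}.
$$
By Lemma 3 in the Appendix, listing the labels 0 with $S\le s$ has marginal FDR at most $q$ exactly when $\omega(s)\ge0$. So $s^*$ is the best threshold for $T$.

**Theorem 2.** *Let Assumption 2 hold.*

*(a) Suppose that $\mathbb P(w(X)<q)>0$, that $\tau$ is fixed, and that the scores $T_i\in[0,1]$ satisfy $n^{-1}\sum_i|T_i-\{1-\pi(X_i)\}|\to0$ in probability. Then Algorithm 1 has $\liminf_n\mathrm{TD}/n\ge\Pi^*$.*

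*(b) For a fixed score $T$ as above, suppose that $0<s^*<1$, that $\pi(\cdot)$ is Lipschitz near $s^*$, and that $\pi(s^*)>\theta$. Then Algorithm 1 with $\tau=0$ has*
$$
\mathrm{TD}\ge n\,\mathbb P(S\le s^*,\tilde Y=0,Y=1)-C
$$
*for a constant $C$ that does not depend on $n$.*

Since $\mathbb P(I=1\mid X)=\tau\{1-\pi(X)\}$, the condition on the scores in (a) can be met for every distribution when $\tau>0$. One may use a truncated, leave-one-out nearest neighbor regression of $I/\tau$ on $X$ (Stone, 1977). In the setting of (b), a margin of order $n^{-1/2}$ would shorten the list by order $\sqrt n$ entries.

### 4.3 Theoretical properties of Algorithm 2

**Theorem 3.** *Under Assumption 3, Algorithm 2 has $\mathrm{FDR}\le q$ for all $N_0$, $N_1$, $P_0$, $P_1$ and every score.*

No upper bound on the noise is used, and $m_0-m_1$ may be arbitrarily small. Yao et al. (2021) needed the score to order the two classes correctly and to have regular densities for their type I error bound. Neither condition is needed here.

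### 4.4 Sample size requirement and optimality

The umbrella algorithm needs about $\alpha^{-1}\log(1/\delta)$ observations before it can certify a type I error of $\alpha$ with confidence $1-\delta$. We now find the corresponding requirement for lists.

Call a procedure *valid* if it has $\mathrm{FDR}\le q$ under every distribution satisfying Assumption 2 with the given $r_0$ and $r_1$. A valid procedure need not be a thresholding rule. It may also be tailored to the distribution at which we evaluate it.

**Theorem 4.** *Let Assumption 2 hold, and let $\mu=n\,\mathbb P(\tilde Y=0,Y=1)$ be the expected number of wrong labels 0.*

*(a) Every valid procedure has*
$$
\mathbb P(\mathcal R\ne\emptyset)\le\Big\{e\,q\Big(1+\kappa\sqrt{\mu/(1-r_1)}\Big)\Big\}^{1/2}.
$$

*(b) If a fixed score ranks true class 1 above true class 0 almost surely, then Algorithm 1 with $\tau=0$ lists every wrong label 0 with probability at least $1-\exp(-\kappa^2q^2\mu/3)$.*

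For $r_1\le1/2$ and small $q$, the critical number of wrong labels is therefore of order $(\kappa q)^{-2}$. By comparison, the knockoff+ filter, which has null controls, can stop with about $1/q$ discoveries.

The last result is sharp for each distribution separately. For $p<\theta$, let
$$
d(p)=\theta\log\frac\theta p+(1-\theta)\log\frac{1-\theta}{1-p},
$$
and let $d(p)=0$ for $p\ge\theta$. Put
$$
J=-\log\mathbb E\,e^{-d(\pi(X))}.
$$
Then $J>0$ exactly when $\mathbb P(w(X)<q)>0$.

**Theorem 5.** *Let Assumption 2 hold.*

*(a) Algorithm 1 with $\tau=0$ and score $1-\pi(X)$ withholds its list with probability at most $e^{-nJ}$. For every integer $j\ge1$,*
$$
\mathbb P(|\mathcal R|<j)\le\rho^{-j}e^{-nJ}+\mathbb P\Big(\sum_iZ_i<j\Big).
$$

*(b) For $n\ge2$ and a constant $C=C(q,r_0,r_1)$, every valid procedure has*
$$
\mathbb P(\mathcal R=\emptyset)\ge\max\Big\{e^{-nJ-C\sqrt{n\log n}},\ \mathbb P\Big(\sum_iZ_i=0\Big)\Big\}.
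$$

With $j=1$, the two bounds have the same exponential rate. A single release probability, chosen only to make Theorem 1 hold, is thus optimal at this scale for all distributions at once. The reason is that $1/\rho$ is also the largest odds ratio ever needed to raise $\pi(x)$ to $\theta$.

## 5 Numerical Analysis

We evaluate the formulas at $r_0=0.032$ and $r_1=0.078$, the flip rates in the email spam study of Yao et al. (2021). These are direct calculations; we report no simulations.

Suppose that $n_1$ true class 1 observations are ranked first. By Lemma 2(a) in the Appendix, all wrong labels 0 are listed with probability at least $1-e^{-n_1d(r_1)}$. The last column gives the expected number $n_1r_1$ of wrong labels at which this bound reaches $0.9$.

| $q$ | $\ell$ | $\rho$ | $d(r_1)$ | wrong labels |
|---|---|---|---|---|
| 0.20 | 9.46 | 0.801 | $2.0\times10^{-3}$ | about 90 |
| 0.10 | 10.64 | 0.900 | $4.2\times10^{-4}$ | about 430 |
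| 0.05 | 11.23 | 0.950 | $9.7\times10^{-5}$ | about 1,900 |

Halving $q$ multiplies the requirement by a little more than four, in line with Theorem 4. Knowledge of $r_0$ matters little. At $q=0.1$, replacing it by $1/2$ changes $\ell$ from 10.64 to 10.74.

## 6 Discussion

A lower bound on the label noise is both necessary and sufficient for naming wrong labels with distribution-free FDR control. When $m_1=0$, Theorem 3 is a statement about multiple testing with a reference sample from the *non-null* distribution. Exchanging the names of the classes turns it into finite-sample control of the false nondiscovery, or false omission, rate (Genovese and Wasserman, 2002; Wawrzeńczyk and Mielniczuk, 2023), given a lower bound on the null proportion.

Some limits should be noted. The power and optimality results assume exact flip rates, and Theorem 5(a) assumes the ideal score. Theorem 2 compares against the marginal FDR oracle, which a procedure with a highly variable false discovery proportion can sometimes beat (Nie and Wu, 2023). We do not know whether a learned score can attain the exponent $J$, nor what the best exponent is under Assumption 3.

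## Appendix A: Extra Lemmas

For $p<\theta$, let
$$
\lambda(p)=\log\frac{\theta(1-p)}{p(1-\theta)},
$$
and let $\lambda(p)=0$ otherwise. If $Z$ is Bernoulli($p$), direct calculation gives
$$
\mathbb E\,e^{\lambda(p)(Z-\theta)}=e^{-d(p)}. \tag{3}
$$

**Lemma 2.** *Apply the release rule with parameters $(\ell,\rho)$ to independent Bernoulli($\pi_i$) variables $Z_1,\dots,Z_N$ with $(1-\pi_i)/\pi_i\le\ell/\rho$. Define $d$ and $\lambda$ using $\theta=1/(1+\ell)$.*

*(a) Let $\bar\pi_k=k^{-1}\sum_{i\le k}\pi_i$. The output contains $\{i\le k:Z_i=1\}$ with probability at least $1-e^{-kd(\bar\pi_k)}$.*

*(b) If $\pi_1\le\dots\le\pi_N$, then $\mathbb E\rho^H\le\exp\{-\sum_id(\pi_i)\}$.*

*Proof.* Since $\theta/(1-\theta)=1/\ell$, the odds bound places every $\lambda(\pi_i)$ and every $\lambda(\bar\pi_k)$ in $[0,\log(1/\rho)]$.

(a) Put $\lambda=\lambda(\bar\pi_k)$. Given $Z$, the failure probability is at most $\rho^H\le\rho^{W_k}$ if $W_k\ge0$, and at most 1 otherwise. In both cases it is at most
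$$
e^{-\lambda W_k}\le\exp\Big\{\lambda\sum_{i\le k}(Z_i-\theta)\Big\}.
$$
By the AM–GM inequality, replacing every $\pi_i$ by $\bar\pi_k$ does not decrease the expectation of the right side. Now use (3).

(b) The numbers $\lambda_i=\lambda(\pi_i)$ are nonincreasing. With $\lambda_{N+1}=0$, summation by parts gives
$$
\sum_i\lambda_i(\theta-Z_i)=\sum_{k=1}^N(\lambda_k-\lambda_{k+1})(W_k-\theta)\le\lambda_1H\le H\log(1/\rho).
$$
Hence $\rho^H\le\prod_ie^{\lambda_i(Z_i-\theta)}$, and (3) finishes the proof. ∎

**Lemma 3.** *For $p\in(0,1)$, let $\ell_p=(1-p)u+pv$ and $\theta_p=1/(1+\ell_p)=r_1/(1-\kappa p)$. Then $\theta_q=\theta$ and $r_1<\theta_p<1-r_0$.*

*(a) Under Assumption 2,*
$$
\frac{1-\pi}{\pi}=u-(u-v)w,\qquad \theta_p-\pi=\theta_p(u-v)\,\pi\,(p-w).
$$

*(b) Let $Q$ be any law of $(X,Z)$ with $\theta_p\le Q(Z=1\mid X)\le1-r_0$. For i.i.d. data from $Q$, every valid procedure has $Q(\mathcal R\ne\emptyset)\le q/p$.*

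*Proof.* (a) We have $\mathbb P(\tilde Y=1,Y=1\mid X)=u\pi(1-w)$ and $\mathbb P(\tilde Y=1,Y=0\mid X)=v\pi w$. Adding them gives the first identity. Substituting it into $\theta_p-\pi=\theta_p(1-\pi-\ell_p\pi)$ gives the second.

(b) The law $Q$ arises under Assumption 2 by setting
$$
Q(Y=0\mid X)=\frac{Q(Z=1\mid X)-r_1}{1-r_0-r_1}.
$$
By (a), its local false discovery rate is at least $p$ almost surely. Conditioning on the observed data and on the procedure's randomness gives $q\ge\mathrm{FDR}\ge p\,Q(\mathcal R\ne\emptyset)$. ∎

## Appendix B: Proofs

**Proof of Lemma 1.** If $z_i=0$, then $W_k(z^i)=W_k(z)-\mathbb 1\{k\ge i\}$. For $k\ge i$, we therefore have $W_k(z^i)\ge0$ if and only if $W_k(z)\ge1$. This proves (a). It also follows that $H(z^i)\ge H-1$.

The first inequality in (b) is immediate. The second is trivial if $H<1$, because then $\psi(H-1)=0$. If $H\ge1$, then $W_{K'}\ge1$, which rearranges to
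$$
B_{K'}\ge\ell(A_{K'}+1).
$$
By (a), each of the $B_{K'}$ positions $i\le K'$ with $z_i=0$ has
$$
g_i(z^i)=\frac{\psi(H(z^i))}{A_{K'}+1}\ge\frac{\psi(H-1)}{A_{K'}+1}.
$$
Summing over these positions completes the proof. ∎

**Proof of Theorem 1.** Condition on the features, the true labels, the indicators $I_i$, and all independent data and randomness used for scoring and tie-breaking. The pool and its ranking are then fixed. Index the pool by rank. Let $c_i=u$ if $Y_i=1$, and $c_i=v$ if $Y_i=0$.

Assumption 1 gives $\mathbb P(Z_i=0\mid\mathcal F_i)\le c_i\,\mathbb P(Z_i=1\mid\mathcal F_i)$. The event $I_i=0$ has probability $1-\tau$ when $Z_i=0$ and probability 1 when $Z_i=1$. Given the other labels, the other indicators do not depend on $Z_i$. By Bayes' rule, under our conditioning,
$$
\mathbb P(Z_i=0\mid Z_{-i})\le(1-\tau)\,c_i\,\mathbb P(Z_i=1\mid Z_{-i}).
$$
Now $g_i(Z^i)$ is a function of $Z_{-i}$, and $g_i(Z)=Z_ig_i(Z^i)$. Hence
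$$
\mathbb E[(1-Z_i)g_i(Z^i)]\le(1-\tau)\,c_i\,\mathbb E g_i(Z).
$$
Sum over the pool and apply Lemma 1(b) with parameter $(1-\tau)\ell$. This gives
$$
\sum_ic_i\,\mathbb Eg_i(Z)\ge\ell\,\mathbb E\psi(H-1).
$$
Since $\mathbb 1\{Y_i=0\}=(u-c_i)/(u-v)$,
$$
\mathrm{FDR}=\sum_i\frac{u-c_i}{u-v}\,\mathbb Eg_i(Z)\le\frac{\mathbb E[u\psi(H)-\ell\psi(H-1)]}{u-v}.
$$
By (2) and $u\rho=\ell$, the quantity in brackets is identically $u-\ell=q(u-v)$. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 follows from Theorem 1 and the inequality $\mathbb 1\{H\ge h\}\le\psi(H)/\psi(h)$.

For Corollary 2, condition on the independent data. Regard $\mathbb 1\{Y_i=\hat Y_i\}$ as the true binary label and $\mathbb 1\{\tilde Y_i=\hat Y_i\}$ as the observed one. These satisfy Assumption 1 by the tower property. A false discovery is exactly an incorrect replacement, so Theorem 1 with $\tau=0$ applies. ∎

**Proof of Theorem 2(a).** Fix $\phi$ with values in $[0,1]$ and $\mathbb E[\phi\,\pi(q-w)]>0$. It suffices to show that $\liminf\mathrm{TD}/n\ge\mathbb E[\phi(X)ZY]$. Indeed, any $\phi$ feasible for $\Pi^*$ satisfies this strict inequality after mixing with an arbitrarily small proportion of $\mathbb 1\{w<q\}$.

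Form a set $\mathcal S$ by including each pool member with probability $\phi(X_i)$, using auxiliary coins. Put $k=|\mathcal S|$. Given the features, the $I_i$, the scores and these coins, the $Z_i$ in the pool are independent Bernoulli($\pi_i'$), where
$$
\pi_i'=f(\pi(X_i)),\qquad f(p)=\frac{p}{p+(1-\tau)(1-p)}.
$$
The function $f$ is increasing and Lipschitz, and it multiplies the odds $(1-p)/p$ by $1-\tau$. Let $u',v',\ell'$ be $1-\tau$ times $u,v,\ell$. Let $\theta'=1/(1+\ell')$ and $w_i=w(X_i)$. As in Lemma 3(a),
$$
\theta'-\pi_i'=\theta'(u'-v')\pi_i'(q-w_i),\qquad t_i:=\pi_i'(1-w_i)=\frac{1-(1+v')\pi_i'}{u'-v'}.
$$
Here $t_i$ is the conditional probability that observation $i$ carries a wrong label 0. Since $\mathbb E[\mathbb 1\{I_i=0\}\pi_i'\mid X_i]=\pi(X_i)$, the law of large numbers gives
$$
\frac1n\sum_{i\in\mathcal S}(\theta'-\pi_i')\to a>0,\qquad\frac1n\sum_{i\in\mathcal S}t_i\to\mathbb E[\phi(X)ZY].
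$$

The $k$ highest-ranked pool members minimize $\sum f(1-T_i)$ among pool subsets of size $k$. By consistency of the scores,
$$
\sum_{i\le k}\pi_i'\le\sum_{i\in\mathcal S}\pi_i'+o_P(n).
$$
Both $\theta'-\pi'_i$ and $t_i$ are decreasing affine functions of $\pi_i'$. Therefore $\sum_{i\le k}t_i\ge n\mathbb E[\phi(X)ZY]-o_P(n)$. Likewise, $k(\theta'-\bar\pi'_k)\ge an/2$ with probability tending to one.

On that event, Lemma 2(a) and Pinsker's inequality show that the conditional expected number of true discoveries is at least $\sum_{i\le k}t_i-ne^{-a^2n/2}$. It is nonnegative in any case, so taking expectations proves the claim. ∎

**Proof of Theorem 2(b).** Treat $S$ as the feature; Assumption 2 still holds. Let $F_n$ be the empirical distribution function of the $S_i$, and define
$$
W(s)=\theta+\sum_i(\theta-Z_i)\mathbb 1\{S_i\le s\},\qquad \xi=\sup_s\Big|\frac{W(s)}n-\omega(s)\Big|+\sup_s|F_n(s)-s|.
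$$
Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the $S_i$, and to the variables equal to $S_i$ if $Z_i=1$ and to 2 otherwise. It shows that $\mathbb E\xi^2=O(1/n)$, and that $\mathbb P(\xi>a)$ is exponentially small for each fixed $a>0$.

We have $\omega(s^*)=0$, $\omega'(s^*)<0$, and $\omega<0$ on $(s^*,1]$. So there are $a_1,a_2>0$ with
$$
\omega(s)\le-a_1(s-s^*)\ \text{ on }[s^*,1],\qquad \omega(s)\ge a_1(s^*-s)\ \text{ on }[s^*-a_2,s^*]. \tag{4}
$$
In particular $H\ge n(a_1a_2-\xi)$, and the list is withheld with exponentially small probability. It therefore suffices to treat $\mathcal R_0$.

Let $\mathcal R^*=\{i:Z_i=1,\,S_i\le s^*\}$, $w_i=w(S_i)$ and $w^*=w(s^*)$. Lemma 3(a) gives $w^*>q$ and $\mathbb E\sum_{\mathcal R^*}(q-w_i)=0$. With $\beta=(1-w^*)/(w^*-q)\ge0$, we have the identity
$$
1-w=(1+\beta)(w^*-w)-\beta(q-w).
$$
Consequently,
$$
\mathrm{TD}(\mathcal R^*)-\mathrm{TD}(\mathcal R_0)\le(1+\beta)\,\mathbb E\!\!\sum_{i\in\mathcal R_0\triangle\mathcal R^*}\!\!|w_i-w^*|+\beta\,\mathbb E\sum_{i\in\mathcal R_0}(q-w_i). \tag{5}
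$$

*First term.* If $\xi\le a_1a_2$, then (4) gives $W(s^*-\xi/a_1)\ge0$, and $W(s)<0$ for $s>s^*+\xi/a_1$. Every $i\in\mathcal R_0\triangle\mathcal R^*$ then has $|S_i-s^*|\le\xi/a_1$. If $\xi>a_1a_2$, then trivially $|S_i-s^*|\le\xi/(a_1a_2)$.

In either case $|S_i-s^*|\le C_1\xi$, and at most $2n(C_1+1)\xi$ observations satisfy this. Since $w$ is bounded and is Lipschitz near $s^*$, we also have $|w_i-w^*|\le C_2|S_i-s^*|$. The first term of (5) is thus $O(n\mathbb E\xi^2)=O(1)$.

*Second term.* Condition on the $S_i$ and index by rank. Put $o_i=\{1-\pi(S_i)\}/\pi(S_i)$, so that $(u-v)(q-w_i)=o_i-\ell$. By independence and Lemma 1(a),
$$
\mathbb E\sum_io_iZ_i\mathbb 1\{i\le K\}=\mathbb E\sum_i(1-Z_i)\mathbb 1\{i\le K(Z^i)\}=\mathbb EB_{K'}.
$$
Since $K\ge K'$, removing the conditioning gives
$$
(u-v)\,\mathbb E\sum_{i\in\mathcal R_0}(q-w_i)=\mathbb E[B_{K'}-\ell A_K]\le\mathbb E[B_{K'}-\ell A_{K'}].
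$$
If $K'<n$, then $W_{K'+1}<1$. Hence $W_{K'}<2$ and $B_{K'}-\ell A_{K'}<2/\theta$. If $K'=n$, the difference is at most $n$. This event requires $\xi>-\omega(1)>0$, so it has exponentially small probability. The second term of (5) is therefore also $O(1)$. ∎

**Proof of Theorem 3.** Condition on the score. Break ties by appending an independent uniform variable to each feature vector. In this proof, $(\ell,\rho)$ are the parameters of Algorithm 2.

Let $\gamma(x)$ be the expected share $g$ of the first member of the corrupted class 0 sample when its features are set to $x$. Define
$$
\Psi=N_0\int\gamma\,d\tilde P_0,\qquad\Lambda=N_0\int\gamma\,d\tilde P_1,\qquad M=\frac{1-m_0}{m_0-m_1}\ge M_\#.
$$
By symmetry, $\Psi=\mathbb P(\mathcal R\neq\emptyset)\le\mathbb E\psi(H)$ and $\mathrm{FDR}=N_0m_0\int\gamma\,dP_0$. Since $P_0=\tilde P_0-M(\tilde P_1-\tilde P_0)$,
$$
\mathrm{FDR}=m_0\{\Psi-M(\Lambda-\Psi)\}. \tag{6}
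$$

To bound $\Lambda$, delete the first member of the corrupted class 0 sample and add an independent draw from $\tilde P_1$ with label 1. Let $\bar Z$ be the resulting binary vector and $\bar H$ its height. Above any score threshold, the number of labels 0 has not increased and the number of labels 1 has not decreased. Thus $\bar H\ge H$.

The integral $\int\gamma\,d\tilde P_1$ is the expected share of the new draw after its label is switched to 0. The $N_1+1$ observations labeled 1 are exchangeable, so Lemma 1(b) gives
$$
\Lambda=\frac{N_0}{N_1+1}\,\mathbb E\sum_{i:\bar Z_i=0}g_i(\bar Z^i)\ge L\,\mathbb E\psi(\bar H-1)\ge L\,\mathbb E\psi(H-1).
$$
By (2), it follows that $\Lambda\ge L-L(1-\Psi)/\rho$. Substituting $\rho=L(1-q)/(L-q)$ yields
$$
\Lambda-\Psi\ge(L-1)\frac{\Psi-q}{1-q}. \tag{7}
$$

If $\Psi\le q$, then $\mathrm{FDR}\le\Psi\le q$. Suppose that $\Psi>q$. Then $\Lambda>\Psi$ by (7). The expression in braces in (6) is nonnegative, because the FDR is. Replacing $m_0$ by $m_0^\#$, and then $M$ by $M_\#$, can therefore only increase (6). Using (7) and $m_0^\#M_\#(L-1)=m_0^\#-q$, we get
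$$
\mathrm{FDR}\le m_0^\#\Psi-(m_0^\#-q)\frac{\Psi-q}{1-q}.
$$
The right side is affine in $\Psi$. It equals $m_0^\#q\le q$ at $\Psi=q$, and it equals $q$ at $\Psi=1$. ∎

**Proof of Theorem 4.** (a) If $\mu=0$, then $\mathbb P(\mathcal R\ne\emptyset)=\mathrm{FDR}\le q$. Otherwise, put $b=\kappa\sqrt{\mu/(1-r_1)}$ and $p=1/(1+b)$. Let $P$ be the law of $(X,Z)$. Let $Q$ have the same feature law, with $\pi$ replaced by $\pi\vee\theta_p$.

Where $\pi<\theta_p$, Lemma 3 gives the two bounds
$$
\theta_p-\pi\le\theta_p(u-v)\,p\,\pi(1-w),\qquad\theta_p-\pi\le\theta_p-r_1=\kappa p\,\theta_p .
$$
Also $\theta_p(1-\theta_p)=\theta_p^2\ell_p\ge\theta_p^2(1-p)u$ and $(u-v)/u=\kappa/(1-r_1)$. Since $\mathbb E[\pi(1-w)]=\mu/n$,
$$
\chi^2(P,Q)=\mathbb E\,\frac{(\theta_p-\pi)_+^2}{\theta_p(1-\theta_p)}\le\frac{b^2p^2}{n(1-p)}\le\frac1n .
$$
The Cauchy–Schwarz inequality and Lemma 3(b) now give
$$
\mathbb P(\mathcal R\ne\emptyset)^2\le(1+1/n)^n\,Q(\mathcal R\ne\emptyset)\le e\,q\,(1+b).
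$$

(b) Let $n_1$ be the number of true class 1 observations. Condition on the features and true labels, and apply Lemma 2(a) with $k=n_1$. The failure probability is at most $\mathbb Ee^{-n_1d(r_1)}$. The standard quadratic lower bound on Bernoulli divergence gives
$$
d(r_1)\ge\frac{(\theta-r_1)^2}{2\theta}\ge x:=\frac{\kappa^2q^2r_1}2.
$$
Since $x\le1/2$, we have $1-e^{-x}\ge2x/3$. The variable $n_1$ is binomial with mean $\mu/r_1$, so
$$
\mathbb Ee^{-n_1x}\le\exp\{-(\mu/r_1)(1-e^{-x})\}\le e^{-\kappa^2q^2\mu/3}.\qquad∎
$$

**Proof of Theorem 5.** (a) Apply Lemma 2(b) conditionally on the features and then average. This gives $\mathbb E\rho^H\le e^{-nJ}$, which bounds the probability of withholding.

Suppose that $\sum_iZ_i\ge j$, and let $i$ be the position of the $j$th label 0. If $H\ge j$, choose $k$ with $W_k\ge j$. Either $k\ge i$, or else $W_i\ge W_k-j\ge0$. In both cases $K\ge i$, so $|\mathcal R_0|\ge j$. The conditional probability of $|\mathcal R|<j$ is therefore at most $\rho^H$ if $H\ge j$, and at most 1 otherwise. Both bounds are at most $\rho^{H-j}$. Taking expectations proves (a).

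(b) The second bound holds because the list is empty when no label is 0. For the first, define a law $Q$ of $(X,Z)$ by
$$
\frac{dQ}{dP}(x,z)=\exp\{J+\lambda(\pi(x))(z-\theta)\}.
$$
By (3), this is a probability measure, and $Q(Z=1\mid X)=\pi\vee\theta$.

Let $p=q+(1-q)/n$. Let $Q'$ have the same feature law as $Q$, with $Q'(Z=1\mid X)=\pi\vee\theta_p$. By Lemma 3(b),
$$
Q'(\mathcal R=\emptyset)\ge1-q/p\ge(1-q)/n.
$$
Moreover, $\theta/\theta_p=(1-\kappa p)/(1-\kappa q)\ge1-1/n$. The likelihood ratio of $n$ observations from $Q'$ against $Q$ is therefore at most $(1-1/n)^{-n}\le4$. Hence
$$
Q(\mathcal R=\emptyset)\ge\frac{1-q}{4n}.
$$

Under $Q$, the terms of $\Sigma=\sum_i\lambda(\pi(X_i))(Z_i-\theta)$ are independent and centered, and they lie in an interval of length $\log(1/\rho)$. Hoeffding's inequality gives $Q(\Sigma>x)\le(1-q)/(8n)$ for
$$
x=\log(1/\rho)\sqrt{\frac n2\log\frac{8n}{1-q}}.
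$$
It follows that
$$
\mathbb P(\mathcal R=\emptyset)=\mathbb E_Q\big[e^{-nJ-\Sigma}\,\mathbb 1\{\mathcal R=\emptyset\}\big]\ge\frac{1-q}{8n}\,e^{-nJ-x},
$$
which has the stated form. ∎
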